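\documentclass[9pt,journal,twocolumn]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Proposition}

\newcommand{\carre}{\hfill $\blacksquare$}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{Laplacian Dynamics beyond Cographs:\\
Two Extra Nodes Make Control Node Selection Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a Laplacian network on a connected cograph, a minimum set of control nodes can be read off from the sibling partition. In this paper, we study how far this result extends. We show that on connected unweighted graphs of size $n$ that become cographs when two nodes are deleted, the minimum number of control nodes is NP-hard to approximate within a factor $c_0\log n$, for a constant $c_0>0$. This holds even if the graph has no nontrivial automorphism and no eigenvalue of multiplicity above three. Up to the constant, the bound matches the greedy guarantee for arbitrary linear systems. In contrast, changing a fixed number of edges of a cograph leaves the problem polynomial. Finally, on connected graphs excluding one induced subgraph $H$, we show that the problem is polynomial if $H$ is an induced subgraph of the four-node path, and NP-hard otherwise.
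\end{abstract}

\section{Introduction}

Large networks are usually steered through a few of their nodes. When the nodes run a consensus protocol, the state matrix is the negative of a graph Laplacian, and one would like to use the topology to find a smallest set of nodes from which the network is controllable.

Two lines of work bear on this problem. The first concerns general systems and graphs. Olshevsky \cite{olshevsky} proved that a greedy algorithm approximates the minimum within a factor $O(\log n)$, and that this order is optimal unless $\mathrm{P}=\mathrm{NP}$, even for symmetric matrices; see \cite{survey} for a recent survey. His hard matrices are assembled from prescribed eigenvectors, and the construction does not yield graph Laplacians. For Laplacians, the familiar obstructions are symmetries \cite{rahmani} and repeated eigenvalues. Asymmetric graphs can be uncontrollable from every single binary input \cite{classes}, and symmetric pairs of nodes can force many control nodes even when the spectrum is simple \cite{strongly}.

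The second line treats special topologies, such as paths and cycles \cite{paths} and threshold graphs \cite{threshold,hsu}. Mousavi, Haeri, and Mesbahi \cite{mhm} solved the problem for \emph{cographs}, the graphs built from single nodes by joins and unions. They showed that it is necessary and sufficient to control all but one node in every group of siblings. Many algorithms for cographs extend to graphs with a bounded number of exceptional nodes. It is natural to expect the same here, at least approximately, since the exceptional nodes can simply be added to the control set.

The main contribution of this paper, in \S\ref{sec:control}, shows that this expectation fails already for two exceptional nodes. From a set cover instance with optimum $\tau$, we construct in polynomial time a connected unweighted graph, consisting of a cograph and two further nodes, whose minimum number of control nodes lies between $\tau$ and $\tau+2$. The graph has no nontrivial automorphism, and its eigenvalues have multiplicity at most three. Thus, the logarithmic lower bound of \cite{olshevsky} holds two nodes away from the class solved in \cite{mhm}. We know of no earlier hardness result for graphs at a bounded distance from cographs. Two complements are given in \S\ref{sec:super}. The problem stays polynomial under a fixed number of edge changes. Moreover, among the classes defined by one forbidden induced subgraph, it is NP-hard on every class that is not contained in the cographs.

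The spectral tools are developed in \S\ref{sec:spectra}. Holding the two extra nodes at zero adds a diagonal matrix with entries $0,1,2$ to the Laplacian of the cograph. We exhibit threshold graphs on which such a perturbation has a strong effect at one integer and none at the distant integers of their spectral range. They let us place eigenvectors with prescribed zeros at many eigenvalues independently. Unintended coincidences among the irrational eigenvalues are then removed with the help of Breuillard's strong Tits alternative \cite{tits,heights}.

\section{Preliminaries}

We first fix the terminology and recall the results that we use.

\emph{Notation:} The all-ones vector is $\one$, and $e_j$ is the $j$th column of the identity matrix $I$. The \emph{sum} of a vector $x$ is $\one^Tx$. We compute in $\mathbb{R}\cup\{\infty\}$ with $1/0=\infty$ and $1/\infty=0$.

\emph{Graphs:} All graphs are simple, undirected, and unweighted. The size $|G|$ of $G$ is its number of nodes, $\bar G$ is its complement, $L(G)$ is its Laplacian, and $\mathcal{N}(i)$ is the set of neighbors of node $i$. The path, cycle, and complete graph of size $n$ are $P_n$, $C_n$, and $K_n$. A graph is \emph{$H$-free} if it has no induced subgraph isomorphic to $H$.

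\subsection{Cographs}

The \emph{union} $G_1+G_2$ places two graphs side by side, and the \emph{join} $G_1*G_2$ adds all edges between them. Cographs are the graphs generated from $K_1$ by these operations; equivalently, they are the $P_4$-free graphs \cite{corneil}. If $G$ is a cograph with $|G|\geq2$, exactly one of $G$ and $\bar G$ is connected. Threshold graphs are the cographs obtained by adding one node at a time.

In any graph, nodes $i$ and $j$ are \emph{siblings} if $\mathcal{N}(i)\setminus\{j\}=\mathcal{N}(j)\setminus\{i\}$. This is an equivalence relation, whose classes are the \emph{sibling cells}. Exchanging two siblings is an automorphism.

\subsection{Problem Formulation}

Let $G$ be a connected graph of size $n\geq2$, and let $V_C$ be a set of \emph{control nodes}. We consider the system
\begin{equation}
\dot x=-L(G)x+Bu,
\label{dyn}
\end{equation}
where the columns of $B$ are the vectors $e_j$, $j\in V_C$. We say that $V_C$ \emph{controls} $G$ if (\ref{dyn}) is controllable, and we write $\gamma(G)$ for the least size of such a set. The Popov-Belevitch-Hautus test takes the following form.

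\begin{pro}[\cite{sontag}]
The set $V_C$ controls $G$ if and only if no eigenvector of $L(G)$ vanishes on $V_C$.
\label{pbh}
\end{pro}

Since $G$ is connected, an eigenvector with a zero entry has a positive eigenvalue and zero sum.

\begin{pro}[\cite{rahmani}]
If $V_C$ controls $G$, the only automorphism of $G$ fixing every node of $V_C$ is the identity.
\label{sym}
\end{pro}

\begin{thm}[\cite{mhm}]
A set controls a connected cograph of size at least two if and only if it omits at most one node of each sibling cell.
\label{mhm}
\end{thm}

\section{Spectra of Cographs with Potentials}\label{sec:spectra}

In this section, we study diagonal perturbations of cograph Laplacians. A \emph{piece} is a cograph $P$ with a \emph{potential} $q$, which assigns $-1$, $0$, or $1$ to each node. Its matrix is
$$M_P=L(P)+\diag(q).$$
Every eigenvalue of $M_P$ is an integer or an irrational algebraic integer. We treat the two kinds by different methods.

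\subsection{Responses of Joins and Unions}

Let $|P|=n$ and $t\in\mathbb{R}$, and write $\bar t=n-t$. A \emph{response} of $P$ at $t$ is a vector $x$ such that, for some scalar $\phi$,
$$(M_P-tI)x=\phi\one .$$
We then set $\psi=\phi+\one^Tx$. The piece is \emph{regular} at $t$ if $\phi=\psi=0$ implies $x=0$, that is, if no eigenvector for $t$ has zero sum.

For a regular piece, the responses form a line. This is clear if $t$ is not an eigenvalue. Otherwise, $t$ is simple, and multiplying by its eigenvector gives $\phi=0$. We can thus define the \emph{ratio} $R=R_P(t)=\psi/\phi$. It is infinite exactly when $t$ is an eigenvalue, and otherwise
$$R-1=\one^T(M_P-tI)^{-1}\one .$$
This quantity is a version of the coronal of \cite{coronal}. For a single node,
\begin{equation}
R-1=-\frac1{t-q},\qquad \frac1R-1=-\frac1{\bar t+q}.
\label{leaf}
\end{equation}

The \emph{dual} of $P$ is the graph $\bar P$ with potential $-q$. Its matrix is $nI-\one\one^T-M_P$. Hence, its responses at $\bar t$ are those of $P$ at $t$, with $(\phi,\psi)$ replaced by $(-\psi,-\phi)$ and $R$ replaced by $1/R$.

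The next lemma takes the place of the join and union rules of \cite{merris,mhm}. The parts of a union are always evaluated at the same $t$ as the union, and the parts of a join at the same $\bar t$ as the join.

\begin{lem}
Let the parts $Q_1,\ldots,Q_k$ of a union or join be regular, with ratios $R_1,\ldots,R_k$.
\begin{enumerate}
\item[a)] For a union, suppose that at most one $R_i$ is infinite. Then the union is regular, and $R-1=\sum_i(R_i-1)$. Its responses restrict to responses with the same $\phi$. If $R_i=\infty$, they vanish outside $Q_i$.
\item[b)] For a join, suppose that at most one $R_i$ is zero. Then the join is regular, and $1/R-1=\sum_i(1/R_i-1)$. Its responses restrict to responses with the same $\psi$. If $R_i=0$, they vanish outside $Q_i$.
\end{enumerate}
\label{comp}
\end{lem}

\emph{Proof:} The matrix of a union is block diagonal, so its responses are the tuples of responses with a common $\phi$. A part with finite ratio has one response for each $\phi$, and its sum is $(R_i-1)\phi$. A part with infinite ratio forces $\phi=0$. This proves a), and b) follows by duality. \carre

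Call $P$ \emph{balanced} if $q$ is a nonzero vector with zero sum, at most one component of $P$ has $q\equiv-1$, and at most one component of $\bar P$ has $q\equiv1$.

\begin{lem}
A balanced piece $P$ of size $n$ is regular at every $t\leq-1$ and every $t\geq n+1$. In the first case, either $R$ is finite and $R>1-n/t$, or $R=\infty$ and $P$ is disconnected. In the second case, $0\leq R<1-n/t$.
\label{outside}
\end{lem}

\emph{Proof:} For $t\leq-1$, the matrix $M_P-tI$ is positive semidefinite. Its kernel is spanned by the indicators of the components with $q\equiv t$. If there is such a component, it is unique, and $P$ is disconnected and regular with $R=\infty$. Otherwise, the Cauchy-Schwarz inequality gives
$$R-1>\frac{n^2}{\one^T(M_P-tI)\one}=-\frac nt .$$
The inequality is strict because $\one$ is not an eigenvector. The second case is dual to the first. \carre

For $n\geq2$, define the \emph{gain} $g$ of a regular piece, and a parameter $s$, by
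$$(g,s)=\begin{cases}(R-1,\ t)&\text{if $P$ is connected,}\\ (1/R-1,\ \bar t\,)&\text{otherwise.}\end{cases}$$
For a union of connected parts, or a join of disconnected parts, the sum in Lemma \ref{comp} is the sum of the gains. We say that a regular piece is
\begin{itemize}
\item \emph{neutral} at $t$ if $0<t<n$ and $R=-\bar t/t$;
\item \emph{tame} at $t$ if $g$ is finite, $g\leq-1$ in case $0\leq s\leq n$, and $g<-n/s$ in case $s>n$.
\end{itemize}
The neutral ratio is the one that zero potential would give. It satisfies $R-1=-n/t$ and $1/R-1=-n/\bar t$, so unions and joins of neutral parts are neutral. By Lemma \ref{outside} and duality, a balanced piece is tame at every integer outside $[0,n]$. Note that a connected piece is never tame at an eigenvalue.

\begin{lem}
Let a balanced piece $P$ be a union of two or more connected parts, or a join of two or more disconnected parts, each of size at least two. Let $t$ be an integer. Then $P$ is tame at $t$ if all parts are tame. It is also tame if all parts are regular, with finite gains whose sum is less than $-1$.
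\label{tame}
\end{lem}

\emph{Proof:} We may assume that $P$ is a union and $0\leq t\leq n$. If the gains sum to less than $-1$, then $R<0$, and the gain $1/R-1$ of $P$ is less than $-1$. It remains to check this hypothesis for tame parts. Their gains are all negative. If some part has size at least $t$, its gain is at most $-1$. Otherwise, the gains sum to less than $-n/t\leq-1$. \carre

\subsection{A Family of Threshold Pieces}

Fix an integer $\ell\geq2$. A \emph{word} is a sequence $(q_2,\ldots,q_\ell)$ with entries in $\{-1,0,1\}$. We extend it by $q_0=-1$, $q_1=0$, and $q_i=0$ for $i>\ell$, so that $i-q_i\geq1$ for all $i\geq0$. Let $[q]$ denote a single node with potential $q$. Starting from the empty graph $T_0$, define
$$T_{2i+1}=T_{2i}+[q_i],\qquad T_{2i+2}=T_{2i+1}*[-q_i].$$
The two nodes added here form \emph{level} $i$. A \emph{block} is a piece $T_n$ with $n\geq2\ell+3$. A block is connected exactly when its size is even. All blocks, and all $T_{2i}$ with $i\geq1$, are balanced.

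The \emph{offset} of $T_n$ at $t$ is $y=t-1-\lfloor n/2\rfloor$. For odd $n$, this equals $(n-1)/2-\bar t$. The pieces $T_k$ with $k<n$ inherit the same offset. Let $R_k$ be their ratios, let $R_0=1$, and put
$$\alpha_i=i-q_i+1+y,\qquad\beta_i=i-q_i-y .$$
By (\ref{leaf}) and Lemma \ref{comp},
\begin{equation}
R_{2i+1}=R_{2i}-\frac1{\alpha_i},\qquad
\frac1{R_{2i+2}}=\frac1{R_{2i+1}}-\frac1{\beta_i}.
\label{rec}
\end{equation}
The first step is valid and preserves regularity unless $R_{2i}=\infty$ and $\alpha_i=0$. The same holds for the second step unless $R_{2i+1}=0$ and $\beta_i=0$.

\emph{Example:} The piece $T_2$ is an edge with potentials $-1$ and $1$. Its ratio is $(t-1)(t-3)/(t^2-2t-1)$. At $t=2$, where the offset is zero, the vector $(-1,1)^T$ is a response with $\phi=\psi=1$.

\begin{lem}
For every word, a block $T_n$ is regular at every real $t$. Moreover, the following hold.
\begin{enumerate}
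\item[a)] If $y=0$, the gain is $0$ for even $n$ and $1/\bar t$ for odd $n$.
\item[b)] If $y$ is a nonzero integer, the block is tame.
\item[c)] If $y$ is an integer, $|y|\geq\ell+2$, and $0<t<n$, the block is neutral.
\end{enumerate}
In cases a) and c), every response has zero sum on each level $i\leq\ell$.
\label{block}
\end{lem}

\emph{Proof:} If $y$ is not an integer, no $\alpha_i$ or $\beta_i$ vanishes, and the block is regular.

a) Here $\alpha_i=\beta_i+1\geq2$. Thus, $R_{2i}=1$ gives $1/R_{2i+1}=1+1/\beta_i$ and $R_{2i+2}=1$. For $n=2i+1$ we have $i>\ell$, so $\beta_i=\bar t$. A response has zero sum on every $T_{2i}$, and hence on every level $i\leq\ell$.

b) We may assume that $0\leq t\leq n$. Call an index $k\geq2$ \emph{settled} if $T_k$ is regular with a finite gain of at most $-1$. For even $k$, this means that $R_k\leq0$. For odd $k$, it means that $R_k<0$ or $R_k=\infty$. By (\ref{rec}), being settled passes from $2i$ to $2i+1$ if $\alpha_i\geq0$, and from $2i+1$ to $2i+2$ if $\beta_i\geq0$. We show that $n$ is settled.

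Suppose that $y=-1$. Then $R_1=R_2=0$, and all $\alpha_i$ and $\beta_i$ are positive. Thus, every index is settled.

Suppose that $y\leq-2$, and put $h=-y-2$. Then $n\geq2h+2$, all $\beta_i\geq3$, and
$$\alpha_h=-1-q_h,\qquad\beta_h=2h+2-q_h .$$
If $h=0$, then $R_1=\infty$. If $h\geq1$, the piece $T_{2h}$ is evaluated at $-1$, so $R_{2h}$ is finite and exceeds $2h+1$ by Lemma \ref{outside}. In both cases, $R_{2h+1}=\infty$ when $q_h=-1$, and $R_{2h+1}>\beta_h$ when $q_h\geq0$. Hence, $-1/\beta_h\leq1/R_{2h+2}<0$, and $R_{2h+2}\leq-3$. Since $\alpha_{h+1}\in\{-1,0,1\}$, both $2h+2$ and $2h+3$ are settled. All later indices are settled, because $\alpha_i\geq0$ for $i\geq h+2$.

Suppose that $y\geq1$. Then $n\geq2y+1$, all $\alpha_i\geq3$, and $\beta_i\geq0$ for $i>y$. Also,
$$\alpha_y=2y+1-q_y,\qquad\beta_y=-q_y .$$
The piece $T_{2y}$ is evaluated at $2y+1$, so $0\leq R_{2y}<1/(2y+1)$ by Lemma \ref{outside}. If $q_y\geq0$, then $-1/3\leq R_{2y+1}<0$ and $\beta_y\in\{0,-1\}$. Thus, $2y+1$, $2y+2$, and all later indices are settled. If $q_y=-1$, then $y\leq\ell$, and so $n\geq2y+3$. In this case, $R_{2y+1}<1/((2y+1)(2y+2))$ and
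$$R_{2y+2}=\frac{R_{2y+1}}{1-R_{2y+1}}<\frac1{2y+3}\leq\frac1{\alpha_{y+1}} .$$
Thus, $2y+3$ and all later indices are settled.

c) If $y\leq-\ell-2$, then $h\geq\ell$ and $\alpha_{h+1}=0$. Hence, $R_{2h+3}=\infty$, responses vanish on $T_{2h+2}$, and $T_{2h+4}$ is neutral by (\ref{rec}). If $y\geq\ell+2$, then $\beta_y=0$. Hence, $R_{2y+2}=0$, responses vanish on $T_{2y+1}$, and $T_{2y+3}$ is neutral. In either case, $0<t<n$ ensures that $T_n$ contains this neutral piece. The remaining nodes have zero potential, and adding them preserves neutrality by (\ref{leaf}). \carre

\subsection{Separating the Irrational Eigenvalues}

Lemma \ref{block} does not depend on the word. In this part, we show that the ratio at an irrational algebraic integer depends on it strongly. We use the case $GL_2$ of the strong Tits alternative.

\begin{thm}[\cite{tits,heights}]
There is an absolute constant $N_0$ with the following property. Let $F$ be a finite subset of $GL_2$ over any field, containing the identity and closed under inverses. Either the group generated by $F$ has a solvable subgroup of finite index, or two products of at most $N_0$ elements of $F$ freely generate a nonabelian free group.
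\label{tits}
\end{thm}

The passage from this theorem to a uniform spectral gap, used below, is a known argument; see \cite{tits}, and \cite{becker} for anti-concentration in general linear groups.

\begin{lem}
There is an absolute constant $c\in(0,1)$ with the following property. Fix a block size, a real irrational algebraic integer $t$, and a value $v\in\mathbb{R}\cup\{\infty\}$. Then the fraction of words for which the block has ratio $v$ at $t$ is at most $c^{\ell-1}$.
\label{anti}
\end{lem}

\emph{Proof:} The two steps of (\ref{rec}) are the M\"obius maps given by the action of $U(\alpha_i)$ and $W(\beta_i)$ on $(\phi,\psi)^T$, where
$$U(\alpha)=\begin{bmatrix}1&0\\-1/\alpha&1\end{bmatrix},\qquad
W(\beta)=\begin{bmatrix}1&-1/\beta\\0&1\end{bmatrix}.$$
Fix a level $2\leq i\leq\ell$, and put $\alpha=i+1+y$ and $\beta=i-y$. For the letter $q_i=q$, the level acts by
$$W(\beta-q)U(\alpha-q)=W(\beta)H_qU(\alpha).$$
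Here $H_0=I$, and for $q=\pm1$,
$$H_q=W(b_q)U(a_q),\quad a_q=q\alpha^2-\alpha,\quad b_q=q\beta^2-\beta .$$

We claim that $\Gamma=\langle H_1,H_{-1}\rangle\subset SL_2(\mathbb{R})$ has no solvable subgroup of finite index. Otherwise, $\Gamma$ preserves a set of one or two points of $\mathbb{C}\cup\{\infty\}$. Indeed, a finite $\Gamma$ fixes a point of the upper half-plane. For an infinite $\Gamma$, take the fixed points of the identity component of its Zariski closure, which exist by the Lie-Kolchin theorem.

The fixed points of $H_q$ are the roots of $a_qR^2-R-b_q$. A common fixed point of $H_1$ and $H_{-1}$ would satisfy
$$\alpha^2R^2=\beta^2,\qquad\alpha R^2+R=\beta .$$
These equations give $\alpha-\beta=\pm1$, whereas $\alpha-\beta=2y+1$ is irrational. Thus, the preserved set has two points, and some $H_q$ exchanges them. Its trace $2+1/(a_qb_q)$ is then zero. This is impossible, since $a_qb_q$ is an algebraic integer, and the claim follows.

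By Theorem \ref{tits}, there are free generators $A_1,A_2$ that are products of at most $N_0$ factors $H_{\pm1}^{\pm1}$. Let $SL_2(\mathbb{R})$ act on the square-summable functions on the set $\mathbb{R}\cup\{\infty\}$. Point stabilizers are solvable, and hence amenable. The action of the free group is therefore weakly contained in its regular representation \cite[Apps.~F, G]{bhv}. By Kesten's theorem \cite{kesten}, the average of the four operators $A_1^{\pm1},A_2^{\pm1}$ has norm at most $\sqrt3/2$.

It follows that $A_1$ or $A_2$ moves any given unit vector $f$ by at least $(2-\sqrt3)^{1/2}>1/2$. Hence, $H_1$ or $H_{-1}$ moves it by at least $1/(2N_0)$, and
$$\Big\|\frac{f+H_1f+H_{-1}f}3\Big\|^2\leq1-\frac1{36N_0^2}=:c^2 .$$
Now choose the word uniformly at random. Each level $2\leq i\leq\ell$ multiplies the Euclidean norm of the distribution of the ratio by at most $c$. All other steps are bijections and preserve this norm. Thus, no value has probability above $c^{\ell-1}$. \carre

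The next lemma is a discrete substitute for genericity arguments with edge weights, such as those of \cite{generic}.

\begin{lem}
Let a connected piece $Y$ of size $n$ be partitioned into blocks whose words are yet to be chosen. Suppose that some block has even size, that any two blocks are completely joined or nonadjacent, and that $4n^2c^{\ell-1}<1$. Let $\chi$ be a nonzero integer polynomial of degree at most $n$. Then the words can be chosen so that $Y$ is regular at every irrational $t$, and no irrational eigenvalue of $M_Y$ is a root of $\chi$. The choice takes time polynomial in $n$, $3^\ell$, and the bit length of $\chi$.
\label{choose}
\end{lem}

\emph{Proof:} Order the blocks so that the first is even and each later one is adjacent to an earlier one. The nodes $V_i$ of the first $i$ blocks then induce a connected graph. The principal submatrix $M_i$ of $M_Y$ on $V_i$ depends only on the first $i$ words. Let $\mathcal{F}$ consist of the node set of $Y$ and, for each block $T$, the set $\mathcal{N}(T)$ of its neighbors outside $T$. Each member of $\mathcal{F}$ is a union of blocks. We choose the words in order, maintaining the following property.

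$(*_i)$ If $\lambda$ is an irrational eigenvalue of $M_i$, then $\chi(\lambda)\neq0$, and every eigenvector for $\lambda$ has nonzero sum on each $F\in\mathcal{F}$ that meets $V_i$.

This is vacuous for $i=0$. Assume $(*_i)$, and let $T$ be the next block. Write $\one_F$ for the indicator of $F\cap V_i$, and put $e=\one_{\mathcal{N}(T)}$. For $F\in\mathcal{F}$ meeting $V_{i+1}$, define
$$f_F(\lambda)=\epsilon_F+\one_F^T(M_i-\lambda I)^{-1}e,$$
where $\epsilon_F=1$ if $T\subseteq F$, and $\epsilon_F=0$ otherwise. For very negative $\lambda$, the inverse is entrywise positive by connectedness, so $f_F(\lambda)>0$. Thus, $f_F$ is a nonzero rational function with at most $n$ zeros. Let $Z$ be the set of real irrational algebraic integers that are roots of $\chi$, eigenvalues of $M_i$, or zeros of some $f_F$. Then $|Z|\leq4n^2$, and $Z$ does not depend on the word of $T$.

Let $(x',x)$ be an eigenvector of $M_{i+1}$ for an irrational $\lambda$, where $x$ is the part on $T$. With $\sigma=\one^Tx$, we have
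\begin{equation}
(M_i-\lambda I)x'=\sigma e .
\label{old}
\end{equation}
Moreover, $x$ is a response of $T$ at $\lambda-|\mathcal{N}(T)|$, with $\phi=e^Tx'$. If $\phi=\sigma=0$, then $x=0$ by Lemma \ref{block}, and $x'$ contradicts $(*_i)$. Hence, $(\phi,\sigma)\neq(0,0)$.

If $\lambda$ is an eigenvalue of $M_i$, multiplying (\ref{old}) by its eigenvector gives $\sigma=0$, so the ratio of $T$ is $1$. Otherwise, $\phi=\sigma e^T(M_i-\lambda I)^{-1}e$, so $\sigma\neq0$, and the ratio of $T$ is again determined by $\lambda$ and $M_i$. By Lemma \ref{anti}, each $\lambda\in Z$ is therefore an eigenvalue of $M_{i+1}$ for at most a fraction $c^{\ell-1}$ of the words. Some word thus avoids all of $Z$. For this word, the sum of $(x',x)$ on $F$ is $\sigma f_F(\lambda)\neq0$, which gives $(*_{i+1})$.

To find a suitable word, we try all of them. Let $\pi$ be the characteristic polynomial of $M_{i+1}$, and let $\pi_F$ be the minimal polynomial of the indicator of $F\cap V_{i+1}$ under $M_{i+1}$. Property $(*_{i+1})$ says that $\gcd(\pi,\chi)$ and the quotients $\pi/\pi_F$, for $F$ meeting $V_{i+1}$, have only integer roots. This can be tested in polynomial time. After the last block, the property gives the lemma. \carre

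\section{Controllability beyond Cographs}\label{sec:control}

An instance of \emph{set cover} is a family $S_1,\ldots,S_r$ of finite sets. Its optimum $\tau$ is the least number of these sets that cover their union. The following is our main result.

\begin{thm}
A deterministic polynomial-time algorithm converts any set cover instance with optimum $\tau\geq1$ into a connected graph $G$, with two nodes $z$ and $z'$, such that:
\begin{enumerate}
\item[a)] deleting $z$ and $z'$ leaves a cograph;
\item[b)] $\tau\leq\gamma(G)\leq\tau+2$;
\item[c)] every eigenvalue of $L(G)$ has multiplicity at most three, and $G$ has no nontrivial automorphism.
\end{enumerate}
\label{main}
\end{thm}

In the construction, each element $j$ becomes an eigenvalue, and each set $S_i$ becomes a piece $X_i$. One node of $X_i$ lies in the supports of the eigenvectors of all $j\in S_i$. The eigenvectors of the elements $j\notin S_i$ have pairwise disjoint supports within $X_i$.

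\subsection{Encoding a Set System in a Piece}

Repeating a set if necessary, assume that $r\geq2$. Replace every element by an even number of copies, greater than $r$. This does not change $\tau$. Let $\{1,\ldots,m\}$ be the new ground set, so that $m$ and all $|S_i|$ are even. Let $d_j\geq1$ be the number of sets containing $j$. Define
\begin{gather*}
w=36m(r-1),\qquad\Omega=4m^2w^2,\qquad a=100m\Omega,\\
t_j=4(a^2-j^2w^2)\quad(1\leq j\leq m),\\
D_b=4(a^2-b^2)(a-b-1),\qquad N=2D_0D_2 .
\end{gather*}
All these numbers are polynomially bounded in $m$ for the values of $b$ used below. Let $\ell\geq2$ be least with $4(rN)^2c^{\ell-1}<1$, so that $\ell=O(\log m)$. By taking enough copies, we may assume that $\ell+2\leq m$. For $j\neq l$, we have
\begin{equation}
\ell+2\leq|t_j-t_l|\leq\Omega\leq a/100 .
\label{gap}
\end{equation}
Throughout this part, the words of all blocks are arbitrary and need not be equal.

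For $1\leq j\leq m$ and $b\in\{0,2,jw\}$, put
$$u=a-b-1,\quad k=2(a+b),\quad\rho=\rho_{j,b}=4(j^2w^2-b^2).$$
Let $Q(j,b)$ be the join of $k$ \emph{small} blocks of size $2u+1$ and one \emph{large} block of size $u+k-\rho$. Both sizes are odd. We have $0\leq\rho\leq\Omega$ and $0.98a\leq u\leq a$, and the large block has size between $2.98a$ and $3.01a$. Since $2k(u+1)=t_j+\rho$, the size of $Q(j,b)$ is the odd number $t_j+u\leq5a^2$. This piece, like those built from it below, is balanced.

\begin{lem}
The piece $Q(j,b)$ is neutral at $t_l$ for $l\neq j$, and tame at every integer other than $t_j$. At $t_j$ it is regular. Its ratio there is infinite if $b=jw$, while for $b\in\{0,2\}$ its gain is
\begin{equation}
\frac{D_b/\rho_{j,b}-|Q(j,b)|}{t_j}.
\label{gain}
\end{equation}
\label{gadget}
\end{lem}

\emph{Proof:} At $t$, the parts have $\bar t=u+t_j-t$, so the small blocks have offset $t-t_j$. At any $t_l$, we have $0.97a\leq\bar t\leq1.01a$. The large block then has offset at least $0.4a$, and it is neutral by Lemma \ref{block}c). For $l\neq j$, the small blocks are also neutral, by (\ref{gap}). For $l=j$, we have $\bar t=u$, and Lemma \ref{block}a) gives
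$$\frac1R=1+\frac ku-\frac{u+k-\rho}u=\frac\rho u .$$
This vanishes exactly when $b=jw$. Otherwise, (\ref{gain}) follows from $D_b=(t_j+\rho)u$.

At an integer $t\neq t_j$, the small blocks are tame. So is the large block, unless its offset is zero. In that case, $0<\bar t\leq1.51a<2u+1$, and the gains sum to at most $1-k<-1$. Lemma \ref{tame} applies in both cases. \carre

Next, put
$$\delta_j=N-t_j+\frac{t_jd_j}{r-1}.$$
We have $D_0=4a^2(a-1)$ and $D_2=4(a^2-4)(a-3)$. Comparing the factors in pairs shows that $\gcd(D_0,D_2)$ divides $4\cdot4\cdot9\cdot3\cdot2=864$. Since $w$ divides $a$, the number $t_j$ is a multiple of $4w^2$, and hence of $864(r-1)$. Thus, $\delta_j$ is a multiple of $\gcd(D_0,D_2)$. As $\delta_j\geq D_0D_2$, there are nonnegative integers $\mu_{j,0}$ and $\mu_{j,2}$ with
$$\delta_j=\mu_{j,0}D_0+\mu_{j,2}D_2 .$$
For $1\leq i\leq r$, let $X_i$ be the union of the following connected pieces:
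\begin{enumerate}
\item one piece $Q(j,jw)$ for each $j\notin S_i$;
\item $\mu_{j,b}\rho_{j,b}$ pieces $Q(j,b)$ for each $j\in S_i$ and $b\in\{0,2\}$;
\item two \emph{filler} blocks of distinct even sizes in $[0.4N,0.6N]$, chosen so that $|X_i|=N$.
\end{enumerate}
To see that the fillers exist, note that
$$\mu_{j,0}+\mu_{j,2}\leq\frac{N+t_j}{D_2}\leq\frac N{3a^3}.$$
The first two items therefore use at most $5a^2m\Omega N/(3a^3)=N/60$ nodes. They use an even number of nodes, because $m-|S_i|$ and all $\rho_{j,b}$ are even.

Let $v_i$ be the last node added to one of the fillers of $X_i$. Finally, put
$$Y=X_1*\cdots*X_r,\qquad\theta_j=t_j+(r-1)N .$$

\begin{lem}
The integer eigenvalues of $M_Y$ are exactly $\theta_1,\ldots,\theta_m$. Each $\theta_j$ is simple and has an eigenvector $\xi_j$ of sum one. Moreover:
\begin{enumerate}
\item[a)] if $j\in S_i$, then $\xi_j$ is nonzero at $v_i$;
\item[b)] if $j\notin S_i$, then $\xi_j$ vanishes on $X_i$ outside its part $Q(j,jw)$;
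\item[c)] $\xi_j$ has zero sum on each of the levels $0,\ldots,\ell$ of every block.
\end{enumerate}
\label{modes}
\end{lem}

\emph{Proof:} When $Y$ is evaluated at $\theta_j$, each $X_i$ is evaluated at $t_j$. The fillers are then neutral by Lemma \ref{block}c). If $j\notin S_i$, exactly one part of $X_i$ has infinite ratio, so $X_i$ is regular with infinite ratio. If $j\in S_i$, then $X_i$ is regular, and (\ref{gain}) gives
$$R_{X_i}(t_j)=1+\frac{\delta_j-N}{t_j}=\frac{d_j}{r-1}.$$
By Lemma \ref{comp}, $Y$ is regular at $\theta_j$, and
$$\frac1{R_Y(\theta_j)}=1-r+d_j\cdot\frac{r-1}{d_j}=0 .$$
Thus, $\theta_j$ is a simple eigenvalue, with an eigenvector $\xi_j$ that has $\phi=0$ and $\psi=1$.

If $j\in S_i$, the restriction of $\xi_j$ to $X_i$ has $\phi=(r-1)/d_j\neq0$. Its restriction to a filler then has $\psi\neq0$, since a neutral ratio is nonzero. The last node of the filler was added by a join and inherits this $\psi$, which proves a). Part b) follows from Lemma \ref{comp}a). Part c) holds because, at $\theta_j$, every block falls under case a) or c) of Lemma \ref{block}.

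Now let $t$ be an integer different from all $t_j$. All parts of $X_i$ are tame at $t$, unless a filler has offset zero. In that case, $0<t\leq0.3N+1$. This filler has gain zero, the other filler has gain at most $-1$, and the remaining parts have negative gains. Hence, $X_i$ is tame in both cases by Lemma \ref{tame}. By the same lemma, $Y$ is tame at every integer other than the $\theta_j$. Since $Y$ is connected, no such integer is an eigenvalue. \carre

\subsection{Adding Two Nodes}

\emph{Proof of Theorem \ref{main}:} Choose the words of $Y$ by Lemma \ref{choose} with $\chi=1$. Take a second copy $Y'$, and choose its words by the same lemma, with $\chi$ the characteristic polynomial of $M_Y$. Since $\ell=O(\log m)$, this takes polynomial time. Form $G$ from $Y+Y'$ by adding two nonadjacent nodes: $z$ is adjacent to all nodes of potential $0$ or $1$, and $z'$ to all nodes of potential $1$. Then $G$ is connected, and a) holds. Deleting the rows and columns of $z$ and $z'$ from $L(G)$ leaves $M+I$, where $M=M_{Y+Y'}$.

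Let $\xi_j$ and $\xi'_j$ be the vectors of Lemma \ref{modes} for $Y$ and $Y'$. Let $\nu_j$ equal $\xi_j$ on $Y$, $-\xi_j'$ on $Y'$, and zero at $z$ and $z'$. We claim that \emph{the eigenvectors of $L(G)$ vanishing at $z$ and $z'$ are exactly the nonzero multiples of $\nu_1,\ldots,\nu_m$.}

Such an eigenvector restricts to an eigenvector of $M$ with zero sum. If its eigenvalue were irrational, then by Lemma \ref{choose} it would be supported in one of $Y$ and $Y'$, and would have nonzero sum. Thus, the eigenvalue of $M$ is some $\theta_j$, and the vector is a multiple of $\nu_j$.

Conversely, let $x=(\xi_j,-\xi_j')$. Then
$$\sum_vx_v=0,\qquad\sum_vq(v)x_v=\one^TMx=\theta_j\one^Tx=0 .$$
Lemma \ref{modes}c) also gives $\sum_vq(v)^2x_v=0$. Hence, $x$ has zero sum on the nodes of each potential, and so on $\mathcal{N}(z)$ and $\mathcal{N}(z')$. Therefore, $L(G)\nu_j=(\theta_j+1)\nu_j$, and the claim follows.

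If the sets $S_i$, $i\in\mathcal{I}$, form a cover, no $\nu_j$ vanishes on $\{v_i:i\in\mathcal{I}\}$, by Lemma \ref{modes}a). These nodes, together with $z$ and $z'$, control $G$ by Proposition \ref{pbh}. Thus, $\gamma(G)\leq\tau+2$.

Now let $|V_C|<\tau$. Let $\mathcal{I}$ be the set of indices $i$ for which $V_C$ meets one of the two copies of $X_i$. Some element of the original instance is not covered by the sets $S_i$, $i\in\mathcal{I}$. It has more than $r$ copies $j$. By Lemma \ref{modes}b), each node of $V_C$ lies in the support of $\nu_j$ for at most one of these copies. Since $|V_C|<r$, some $\nu_j$ vanishes on $V_C$. This proves b).

By the claim, the vectors of an eigenspace that vanish at $z$ and $z'$ form a space of dimension at most one. Hence, all multiplicities are at most three.

Finally, let $\sigma$ be an automorphism of $G$. A block has at most $\ell$ nodes of each nonzero potential and more than $100\ell$ nodes in all. Thus, $z$ is the only node of degree above $rN+1$. Also, $Y$ and $Y'$ are 2-connected and each contains several neighbors of $z'$, so $z'$ is the only cut node of $G-z$. Hence, $\sigma$ fixes $z$ and $z'$, and it preserves potentials.

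For any node $v$, the vector $e_v-e_{\sigma(v)}$ is then orthogonal to all $L(G)^ke_z$ and $L(G)^ke_{z'}$, $k\geq0$. By the claim, it is a combination of the $\nu_j$, so it has zero sum on level $0$ of every block. The two nodes of such a level have different potentials, so $\sigma$ fixes both. These levels are the only sibling cells of $Y$ and $Y'$ with more than one node. By Theorem \ref{mhm} and Proposition \ref{sym}, $\sigma$ is the identity on $Y$ and on $Y'$. This proves c). \carre

\begin{cor}
Consider the connected graphs satisfying a) and c) of Theorem \ref{main}, and let $n$ denote their size. There are constants $c_0,\varepsilon>0$ such that it is NP-hard to approximate $\gamma$ on these graphs within a factor $c_0\log n$, and infinitely many of them have $\gamma\geq n^\varepsilon$.
\label{hard}
\end{cor}

\emph{Proof:} It is NP-hard to approximate set cover within some constant times the logarithm of the instance size \cite{raz,dinur}. In Theorem \ref{main}, we have $\tau\leq\gamma(G)\leq3\tau$, and $n$ is polynomial in that size. For the second statement, start from $r$ disjoint singletons. \carre

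The greedy algorithm of \cite[Theorem 1.2]{olshevsky} achieves a factor $O(\log n)$, so Corollary \ref{hard} determines the order of the best approximation factor unless $\mathrm{P}=\mathrm{NP}$. On these graphs, the sibling rule of Theorem \ref{mhm} asks for no control node at all, and the multiplicity bound asks for at most three.

\subsection{Controllability of Other Superclasses of Cographs}\label{sec:super}

In this part, we consider two other ways of relaxing the cograph assumption. The first shows that extra edges are far less harmful than extra nodes.

\begin{pro}
Let a connected graph $G$ of size $n\geq2$, with $p$ sibling cells, be obtained from a cograph by adding or deleting at most $k$ edges. Then $n-p\leq\gamma(G)\leq n-p+2k$, and a minimum set of control nodes can be found in time $n^{2k+O(1)}$.
\label{edges}
\end{pro}

\emph{Proof:} Let $G_0$ be the cograph and $V_0$ the set of endpoints of the changed edges. By Theorem \ref{mhm}, we may assume that $V_0\neq\emptyset$. Let $F$ contain all but one node of each sibling cell of $G$. By Proposition \ref{sym}, every controlling set contains $F$ up to an automorphism. It thus suffices to show that $F\cup V_0$ controls $G$, since we can then try all extensions of $F$ by at most $2k$ nodes.

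An eigenvector of $L(G)$ vanishing on $F\cup V_0$ is also an eigenvector of $L(G_0)$, with a positive eigenvalue. It therefore vanishes on the isolated nodes of $G_0$. Siblings of $G_0$ outside $V_0$ remain siblings in $G$, so $F\cup V_0$ omits at most one node of each sibling cell of $G_0$. By Theorem \ref{mhm}, the vector vanishes on all other components as well, a contradiction. \carre

The second way is to forbid an induced subgraph other than $P_4$. The proof uses divisibility conditions on path lengths, of the kind found in \cite{paths}.

\begin{thm}
Fix a graph $H$. On connected $H$-free graphs, $\gamma$ can be computed in polynomial time if $H$ is an induced subgraph of $P_4$, and computing it is NP-hard otherwise.
\label{dich}
\end{thm}

\emph{Proof:} The first case follows from Theorem \ref{mhm}. For the second, note that a graph with no triangle and no three independent nodes has maximum degree at most two. If it also has no induced $C_4$, $C_5$, or $K_2+K_2$, it is an induced subgraph of $P_4$. Thus, $H$ contains one of these five graphs. The $H$-free graphs then include all bipartite graphs, or all their complements, or all split graphs (graphs whose nodes divide into a clique and an independent set). We prove hardness for each of these classes.

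Computing the minimum size $\tau$ of a vertex cover is NP-hard for graphs $\Gamma$ of maximum degree three \cite{gjs}, and we may exclude isolated nodes. Assign the first odd primes $p_e$ to the edges $e$ of $\Gamma$, one to each. For a node $v$, let $m_v$ be the product of the primes on its edges. These odd numbers are polynomially bounded, and those of two distinct nodes are coprime exactly when the nodes are nonadjacent.

Connect two hubs $h$ and $h'$ by internally disjoint paths of lengths $m_v$, and number the nodes of each path $0,\ldots,m_v$, starting at $h$. The resulting graph $G_1$ is bipartite. Form a split graph $G_2$ by adding a third hub $h''$ and making it and all even-numbered nodes a clique. Let $\kappa$ be the size of this clique for $G_2$, and let $\kappa=0$ for $G_1$. We show that $\tau\leq\gamma\leq\tau+3$ for both graphs.

Put $\alpha=2-\lambda$ and $\beta=2+\kappa-\lambda$. A nonzero vector $x$ vanishing at the hubs is an eigenvector for $\lambda$ exactly when:
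\begin{enumerate}
\item at the inner nodes of each path, $x_{i-1}+x_{i+1}$ equals $\alpha x_i$ for odd $i$, and $\beta x_i$ for even $i$;
\item $x$ has zero sum on the first inner nodes of the paths, and also on their last inner nodes;
\item in the case of $G_2$, $x$ has zero sum on the even-numbered nodes.
\end{enumerate}
Let $s_i$ solve the recurrence in 1), with $s_0=0$ and $s_1=1$. If $\alpha\beta=4\cos^2\omega$ and $\sin2\omega\neq0$, then
$$s_i=\frac{\sin i\omega}{\sin\omega}\ \ (i\text{ odd}),\qquad
s_i=\frac{\alpha\sin i\omega}{\sin2\omega}\ \ (i\text{ even}).$$
For odd $i$, the term $s_i$ is a polynomial of degree $(i-1)/2$ in $\alpha\beta$. Its zeros are thus $4\cos^2(\pi j/i)$, $1\leq j<i/2$. Since $x$ can be nonzero on the path of $v$ only if $s_{m_v}=0$, it cannot be nonzero on two paths of coprime lengths.

Control the hubs, and the first inner node of the path of each $v$ in a vertex cover. An eigenvector vanishing there is zero on these paths. The remaining lengths are pairwise coprime, so it is supported on a single path, contradicting 2). Thus, $\gamma\leq\tau+3$.

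Conversely, let $e=\{v,v'\}$ be an edge of $\Gamma$. Put $\omega=\pi/p_e$, and choose a real $\lambda$ with $\alpha\beta=4\cos^2\omega$. The sequence $s_i$ has period $2p_e$, and its even terms sum to zero over a period. Moreover, $m_v\equiv m_{v'}\equiv p_e\pmod{2p_e}$. Hence, the vector equal to $s_i$ on the path of $v$, to $-s_i$ on the path of $v'$, and to zero elsewhere satisfies 1)--3). Every controlling set must contain an inner node of one of these two paths, and so $\gamma\geq\tau$.

Applying the construction to four disjoint copies of $\Gamma$ gives $\tau=\lfloor\gamma/4\rfloor$. This proves hardness for bipartite and split graphs. Finally, $\bar G_1$ is connected, since $h$ and $h'$ are nonadjacent in $G_1$. A graph and its complement have the same Laplacian eigenvectors of zero sum, so $\gamma(\bar G_1)=\gamma(G_1)$. \carre

\section{Conclusions}

We examined how far the efficient selection of control nodes on cographs can be extended. It survives a fixed number of edge changes. Unless $\mathrm{P}=\mathrm{NP}$, it extends to no larger class defined by one forbidden induced subgraph. With two extra nodes, the problem is as hard to approximate, up to a constant factor, as it is for arbitrary linear systems, even without symmetries or large multiplicities.

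We made no attempt to optimize the constants in Corollary \ref{hard}, and the reduction, although polynomial, has high degree. We also leave open the case of one extra node. That case offers only two consecutive values of the potential, whereas our blocks use three.

\begin{thebibliography}{99}

\bibitem{olshevsky} A. Olshevsky, ``Minimal controllability problems,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 1, no. 3, 2014; arXiv:1304.3071.

\bibitem{survey} L. Ballotta \emph{et al.}, ``Sparsity in control problems: Recent trends and open challenges,'' arXiv:2610.09787, 2026.

\bibitem{rahmani} A. Rahmani, M. Ji, M. Mesbahi, and M. Egerstedt, ``Controllability of multi-agent systems from a graph-theoretic perspective,'' \emph{SIAM J. Control Optim.}, vol. 48, no. 1, 2009.

\bibitem{classes} C. O. Aguilar and B. Gharesifard, ``Graph controllability classes for the Laplacian leader-follower dynamics,'' \emph{IEEE Trans. Autom. Control}, vol. 60, no. 6, 2015.

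\bibitem{strongly} C. O. Aguilar, ``Strongly uncontrollable network topologies,'' arXiv:1911.06398, 2019.

\bibitem{paths} G. Parlangeli and G. Notarstefano, ``On the reachability and observability of path and cycle graphs,'' \emph{IEEE Trans. Autom. Control}, vol. 57, no. 3, 2012.

\bibitem{threshold} C. O. Aguilar and B. Gharesifard, ``Laplacian controllability classes for threshold graphs,'' \emph{Linear Algebra Appl.}, vol. 471, 2015.

\bibitem{hsu} S.-P. Hsu, ``Laplacian controllability of threshold graphs,'' arXiv:1711.10667, 2017.

\bibitem{mhm} S. S. Mousavi, M. Haeri, and M. Mesbahi, ``Laplacian dynamics on cographs: Controllability analysis through joins and unions,'' \emph{IEEE Trans. Autom. Control}, vol. 66, no. 3, 2021; arXiv:1802.03599.

\bibitem{tits} E. Breuillard, ``A strong Tits alternative,'' arXiv:0804.1395, 2008.

\bibitem{heights} E. Breuillard, ``Heights on $SL_2$ and free subgroups,'' in \emph{Geometry, Rigidity, and Group Actions}. Univ. Chicago Press, 2011.

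\bibitem{corneil} D. G. Corneil, H. Lerchs, and L. Stewart Burlingham, ``Complement reducible graphs,'' \emph{Discrete Appl. Math.}, vol. 3, no. 3, 1981.

\bibitem{sontag} E. D. Sontag, \emph{Mathematical Control Theory}, 2nd ed. Springer, 1998.

\bibitem{coronal} C. McLeman and E. McNicholas, ``Spectra of coronae,'' \emph{Linear Algebra Appl.}, vol. 435, 2011.

\bibitem{merris} R. Merris, ``Laplacian graph eigenvectors,'' \emph{Linear Algebra Appl.}, vol. 278, 1998.

\bibitem{becker} O. Becker and E. Breuillard, ``Uniform spectral gaps, non-abelian Littlewood-Offord and anti-concentration for random walks,'' arXiv:2512.15364, 2025.

\bibitem{bhv} B. Bekka, P. de la Harpe, and A. Valette, \emph{Kazhdan's Property (T)}. Cambridge Univ. Press, 2008.

\bibitem{kesten} H. Kesten, ``Symmetric random walks on groups,'' \emph{Trans. Amer. Math. Soc.}, vol. 92, 1959.

\bibitem{generic} C. Poignard, T. Pereira, and J. P. Pade, ``Spectra of Laplacian matrices of weighted graphs: Structural genericity properties,'' \emph{SIAM J. Appl. Math.}, vol. 78, no. 1, 2018.

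\bibitem{raz} R. Raz and S. Safra, ``A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP,'' in \emph{Proc. 29th ACM Symp. Theory Comput.}, 1997.

\bibitem{dinur} I. Dinur and D. Steurer, ``Analytical approach to parallel repetition,'' in \emph{Proc. 46th ACM Symp. Theory Comput.}, 2014.

\bibitem{gjs} M. R. Garey, D. S. Johnson, and L. Stockmeyer, ``Some simplified NP-complete graph problems,'' \emph{Theoret. Comput. Sci.}, vol. 1, no. 3, 1976.

\end{thebibliography}

\end{document}
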